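# How Much Can Learning Rates Accelerate Estimated Gradient Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse backpropagation replaces the gradient by an estimate that makes a bounded angle $\delta$ with it. For a smooth strongly convex loss with condition number $\kappa$, Zhang et al. showed that suitable learning rates give linear convergence if $\sin\delta<\kappa^{-1/2}$, with a step count of order at least $\kappa$. This paper shows that the same update, without momentum, can be faster by the factor $\exp(c\min\{\log\kappa,\ 1/(\delta^2\log(e+1/\delta))\})$, up to a constant. It also shows that for large $\kappa$ no learning rates gain more than $\exp(O(\delta^{-2}\log(e+1/\delta)))$. Polynomial acceleration by learning rates therefore has the threshold $\delta=(\log\kappa)^{-1/2+o(1)}$. The upper bound holds in every dimension and against adversarial estimates.

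## 1. Introduction

Many ways of making backpropagation cheaper return only an approximate gradient direction. Zhang, Yang, Ren, Su and Sun [1] model such methods by *estimated gradient descent* (EGD) and measure an estimate by its angle to the true gradient. Their convergence theorem states that, for a small enough angle, there exist learning rates with which EGD converges linearly.

That theorem leaves room in two respects. Its angle must shrink like $\kappa^{-1/2}$, and its rate is that of ordinary gradient descent. Each restriction has been lifted separately. Line search tolerates every acute angle, at the unaccelerated rate [2]. Schedules with occasional long steps accelerate, given exact gradients [5]. Combining the two is difficult because a long step magnifies the estimation error, and the steps that repair the damage make errors of their own.

This work makes two contributions.

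1. We construct learning rates with which EGD needs $O(\kappa^{1-c}\log(\kappa R/\epsilon))$ steps whenever $\delta\le(\log\kappa\,\log\log\kappa)^{-1/2}$. Here $R$ is the initial distance to the minimizer and $\epsilon$ is the target distance. For larger angles, the logarithm of the gain is at least of order $1/(\delta^2\log(1/\delta))$ as $\delta\to0$.
2. We prove that the power $\delta^{-2}$ is optimal, even for learning rates that may be negative and may use full knowledge of the loss.

As in [1], the learning rates depend on the loss. The results count EGD updates and do not bound the work of choosing the rates.

## 2. Related Work

For descent with inexact directions, de Klerk, Glineur and Taylor [2, Theorem 5.1] found the exact worst-case rate of exact line search. It corresponds to order $\kappa/\cos^2\delta$ steps per digit of accuracy. Fixed step sizes are treated in [3, 4]. To our knowledge, these are the best earlier guarantees for EGD at the angles considered here.

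With exact gradients, the silver schedule of Altschuler and Parrilo [5] needs about $\kappa^{0.786}$ steps per digit. This exponent is optimal for predetermined schedules [6], while adaptive rules can beat the silver rate in the convex setting [7]. Vernimmen and Glineur [8] examined long steps under relative error by experiments and computer-aided analysis. Our constant $c$ is very small, and we claim no improvement at $\delta=0$.

With momentum and relative error $\alpha\le1/3$, the best bound reviewed in [9] is order $\sqrt\kappa+\alpha^2\kappa$ steps per digit [10]. Its gain over gradient descent is at most polynomial in $1/\alpha$. Ours is exponential in nearly $1/\alpha^2$ for large $\kappa$, although our rule uses more information about the loss. Vasin and Gasnikov [9] prove a lower bound of order $\kappa^{\pi/(2\pi-2\arcsin\alpha)}$ for all linear-span methods at fixed $\alpha$. For EGD we obtain order $\kappa$.

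Several of our tools have earlier sources. Long and short steps are nested recursively in [5, 11]. Relative-error tests for proximal steps appear in [12]. Lemma 1 uses the classical Lyapunov function of the proximal point method [13], and path lengths of order $\sqrt{\log\kappa}$ were known for quadratics [14]. Lemma 3 combines De Giorgi's energy dissipation inequality [15] with a steering device modeled on coupling by change of measure [16].

## 3. Preliminary

The loss $\ell:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with minimizer $w^*$ and condition number $\kappa=L/\mu$. We write $R=\|w_0-w^*\|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1 (EGD).** Fix $\delta\in[0,\pi/2)$. EGD is the iteration
$$w_{t+1}=w_t-\eta_tg_t,$$
where $g_t$ is any nonzero vector whose angle with $\nabla\ell(w_t)$ is at most $\delta$. At $w^*$ we set $g_t=0$.

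**Definition 2 (Rule).** A *rule* for $\ell$ chooses $\eta_t$ as a function of $w_0,g_0,\dots,g_t$. It does not see future estimates.

**Definition 3 (Speedup).** Call $\rho$ *attainable* if there is $A=A(\kappa,\delta)$ such that every loss with parameter $\kappa$ has a rule ensuring $\|w_t-w^*\|\le Ae^{-\rho t}R$ for all $t$, all $w_0$ and all estimates. The *speedup* $\mathcal S(\kappa,\delta)$ is the supremum of $\kappa\rho/\cos^2\delta$ over attainable $\rho$.

## 4. The Convergence Rate of Estimated Gradient Descent

### 4.1 Accelerated Convergence

Theorem 1 of [1] assumes $\delta+\arccos\kappa^{-1/2}\le\theta<\pi/2$. It obtains the contraction factor $\sin\theta\ge\sqrt{1-1/\kappa}$, with learning rates computed from $w^*$. To state our result, put
$$\Lambda(\kappa,\delta)=\min\Big\{\log\kappa,\ \frac1{\delta^2\log(e+1/\delta)}\Big\},\qquad \Lambda(\kappa,0)=\log\kappa .$$

**Theorem 1 (Accelerated convergence of EGD).** *There is an absolute constant $c>0$ such that, for every $\delta\in[0,\pi/2)$ and every loss $\ell$, some rule with positive learning rates ensures*
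$$\|w_t-w^*\|\le5\kappa^{3/2}\exp\Big(-\frac{c\,e^{c\Lambda(\kappa,\delta)}\cos^2\delta}{\kappa}\,t\Big)R$$
*for all $t$ and all estimates. In particular, for $0<\epsilon<R$, we have $\|w_t-w^*\|\le\epsilon$ for all*
$$t\ge T(\epsilon)=\frac{\kappa\,e^{-c\Lambda(\kappa,\delta)}}{c\cos^2\delta}\,\log\frac{5\kappa^{3/2}R}{\epsilon}.$$

For large $\kappa$, the equality $\Lambda=\log\kappa$ holds whenever $\delta\le(\log\kappa\,\log\log\kappa)^{-1/2}$. This includes every angle allowed in [1]. The proof is in Appendix B.1.

### 4.2 Limits of Acceleration

**Theorem 2 (Lower bound for all learning rates).** *Let $\delta\in(0,\pi/2)$ and $s=\sin\delta$. There is an integer $d\le2+34s^{-2}\log(2/s^2)$ with the following property. For every $\kappa\ge4^{d+1}$ there are a quadratic loss on $\mathbb R^{d+1}$, a point $w_0\neq w^*$ and an estimator $g_t=g(w_t)$ such that all real learning rates satisfy*
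$$\|w_t-w^*\|\ge\frac{s^2}{5}\Big(1-\frac{4^d}{\kappa}\Big)^tR .$$
*If $\delta\ge\pi/3$ and $\kappa\ge4$, there is also such an example on $\mathbb R^2$ with $\|w_t-w^*\|\ge s\,(1-6\cot^2\delta/\kappa)^tR$.*

The proof is in Appendix B.2. Combining the theorems, with the planar example used for $\delta\ge\pi/3$, gives the following.

**Corollary (Threshold angle).** *For every $\delta\in(0,\pi/2)$ and all sufficiently large $\kappa$,*
$$c\exp\Big(\frac{c}{\delta^2\log(e+1/\delta)}\Big)\le\mathcal S(\kappa,\delta)\le C\exp\Big(\frac{C\log(e+1/\delta)}{\delta^2}\Big).$$
*If $\delta=(\log\kappa)^{-a}$ and $\kappa\to\infty$, then $\mathcal S\ge c\kappa^c$ for $a>1/2$, and $\mathcal S=\kappa^{o(1)}$ for $0<a<1/2$.*

## 5. Nested Learning Rates

### 5.1 Safe Steps

Let $f=\ell/L$, which is $1$-smooth and $1/\kappa$-strongly convex. From here on we write $x_t$ for the iterates, $x^*$ for the minimizer and $u_t=\nabla f(x_t)$. A *step of size* $h_t$ uses $\eta_t=h_t\|u_t\|/\|g_t\|$, or any positive rate at $x^*$. Then
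$$x_{t+1}=x_t-h_tu_t-e_t,\qquad\|e_t\|\le\delta q_t,\qquad q_t:=h_t\|u_t\|. \tag{1}$$
The *duration* of a sequence of steps is the sum of their sizes. The *clock* of an iterate is the duration of the steps before it.

The rule has a large parameter $m$, which is roughly the number of scales in use. Set $\psi=10^{-3}m^{-1/2}$ and $H=\psi^3e^m$. For $h,s>0$ define two smoothed gradient norms:
$$\varrho_h(x)^2=\frac2h\max_y\Big[f(x)-f(y)-\frac{\|x-y\|^2}{2h}\Big],\qquad
\Gamma_s(x)^2=\min_z\Big[\|\nabla f(z)\|^2+\frac{\|x-z\|^2}{s^2}\Big].$$
The maximizer $y=P_hx$ is the proximal point. Put $\Gamma_0=\|\nabla f\|$ and $\lambda_s=\psi^{-2}\log\Gamma_s^2$. The value $\lambda_s=-\infty$ occurs only at $x^*$.

**Definition 4 (Safe step).** A size $h\in[\psi^3,H]$ is *safe* at $x$ if $\varrho_h(x)^2\ge(1-\psi^2)\|\nabla f(x)\|^2$. A *safe run* is a sequence of consecutive safe steps.

### 5.2 Proposed Rule

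A round first uses shorter and shorter steps to bring the true gradient norm down to about its smoothed value. It then takes one long step if that step is safe. Finally it recovers by running rounds of a lower level.

Let $b_j=\psi^3K^j$. The constants $K,M,\nu$ and the tolerances $\varepsilon_\Delta$ are fixed in Appendix A.3. The letter $x$ denotes the current iterate.

> **Algorithm 1: Round$(j)$**
>
> If $j\le2$, take $MK^j$ steps of size $\psi^3$. Otherwise:
>
> 1. *Cool-down.* Set $i=j-1$. While $i\ge3$, perform the following *stage*:
>    - Set $\Delta=\min\{j-i,\lfloor i/3\rfloor\}$ and $x'=x$.
>    - Repeat Round$(i-3\Delta)$ until $\lambda_{b_{i-\Delta}}(x)\le\lambda_{2b_i}(x')+\varepsilon_\Delta$.
>    - Replace $i$ by $i-\Delta$.
> 2. *Long step.* Set $\hat x=x$. If $b_j$ is safe at $\hat x$, take a step of that size and set $\chi=1$. Otherwise set $\chi=0$.
> 3. *Recovery.* Repeat Round$(j-3)$ until the recovery has duration at least $Mb_j$ and $\lambda_{b_{j-1}}(x)\le\lambda_0(\hat x)-(1-\chi)+\nu/2$.
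>
> The stopping tests are made after each completed inner round.

The rule repeats Round$(J)$ forever, where $J$ is the largest integer with $Mb_J\le H$.

### 5.3 Discussion

**Origin of the threshold.** Repairing a displacement $a$ takes a path of length $O(\sqrt m\,a)$, by Lemma 1. The errors along this path total $O(\delta\sqrt m\,a)$, so nearly $\delta^{-2}$ scales can be used. The cool-down costs a further factor $\log m$, because each of its $O(\log m)$ stages loses order $\delta^2$. Each level then gains a constant factor in speed.

**Application to sparsified gradients.** Keeping the largest fraction $r$ of the coordinates of the full gradient gives $\sin^2\delta\le1-r$ [1]. With this estimate, the convergence theorem of [1] requires $1-r<1/\kappa$. Theorem 1 covers every $r>0$, and it gives polynomial acceleration once $1-r\le1/(\log\kappa\,\log\log\kappa)$.

## 6. Conclusion and Future Work

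At a fixed small angle and large $\kappa$, the best learning rates accelerate EGD by the factor $\exp(\delta^{-2+o(1)})$. Polynomial acceleration sets in at $\delta=(\log\kappa)^{-1/2+o(1)}$. Unlike the iterates in [1], ours need not approach the minimizer monotonically.

A factor $\log^2(1/\delta)$ remains between the exponents of our two bounds. It is also open whether a rule that observes only the estimates and loss values can reach the same threshold.

## References

[1] Z. Zhang, P. Yang, X. Ren, Q. Su, X. Sun. Memorized sparse backpropagation. arXiv:1905.10194.

[2] E. de Klerk, F. Glineur, A. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.*, 2017.

[3] O. Gannot. A frequency-domain analysis of inexact gradient methods. *Math. Program.*, 2022.

[4] A. Uschmajew, B. Vandereycken. A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions. arXiv:2106.08020.

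[5] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.

[6] K. Liu, Y. Ye. Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873.

[7] Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.

[8] P. Vernimmen, F. Glineur. Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. arXiv:2506.09730.

[9] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.

[10] A. Vasin, A. Tyurin, A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863.

[11] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

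[12] M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.

[13] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 1991.

[14] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

[15] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[16] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

## Appendix A. Preparation and Lemmas

Throughout this appendix, $m\ge2$ and $\delta\le\psi$. The lemmas are proved in Appendix B.3.

### A.1 Smoothed Gradient Norms

Substituting $y=x-hv$ gives $\varrho_h(x)^2=\max_v[2(f(x)-f(x-hv))/h-\|v\|^2]$. By convexity, $\varrho_h(x)$ is nonincreasing in $h$ and at most $\|\nabla f(x)\|$. The choice $v=\nabla f(x)$ gives $\varrho_h(x)^2\ge(1-h)\|\nabla f(x)\|^2$, so the size $\psi^3$ is always safe.

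Let $u=\nabla f(x)$, $z=P_hx$ and $p=\nabla f(z)=(x-z)/h$. The map $P_h$ is nonexpansive, and monotonicity of $\nabla f$ gives $\|p\|\le\|u\|$. Direct expansion shows
$$h^2\big(\|u\|^2-\varrho_h(x)^2\big)=h^2\|u-p\|^2+2h\big(f(z)-f(x)-\langle u,z-x\rangle\big).$$
Both terms on the right are nonnegative. Hence a safe step from $x$ to $x^+$, with $q=h\|u\|$, satisfies
$$\|p\|\ge(1-\psi)\|u\|,\qquad\|x^+-z\|\le2\psi q,\qquad f(z)-f(x)-\langle u,z-x\rangle\le\frac{\psi^2q^2}{2h}. \tag{2}$$

The quantity $\lambda_s$ is nonincreasing in $s\ge0$. For $x\ne x^*$ and $0<r\le s$,
$$\lambda_0\le\lambda_s+s^2/\psi^2,\qquad\lambda_r-\lambda_s\le\tfrac43(s/r)^2(\lambda_s-\lambda_{2s}). \tag{3}$$
To see this, let $z$ attain $\Gamma_s(x)$ and put $a=\|x-z\|$. Then
$$\Gamma_0\le\|\nabla f(z)\|+a\le\sqrt{1+s^2}\,\Gamma_s,\qquad\Gamma_r^2\le\Gamma_s^2+\frac{a^2}{r^2},\qquad\Gamma_{2s}^2\le\Gamma_s^2-\frac{3a^2}{4s^2}.$$
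Now apply $\log(1+y)\le y$.

### A.2 Safe Runs

**Lemma 1 (Excursions).** *Let $G>0$, $\|\nabla f(z)\|\le G$ and $\|x_0-z\|\le a\le HG$. Suppose $x_0,\dots,x_N$ is a safe run with $\|u_t\|>5G$ for all $t<N$. Then*
$$\max_{t\le N}\|x_t-z\|\le2a,\qquad\sum_{t<N}h_t\le\frac aG,\qquad\sum_{t<N}q_t^2\le5a^2,\qquad\sum_{t<N}q_t\le4\sqrt m\,a.$$

We cut a safe run into *blocks* $i=1,2,\dots$. Block $i$ starts at $X_{i-1}$, where $X_0=x_0$, and ends at $X_i$. It consists of one *leading step* followed by a *tail*. The tail is the maximal, possibly empty, sequence of subsequent steps that start at points with gradient norm above $5\|\nabla f(X_{i-1})\|$.

Write $\bar h_i,\bar u_i,\bar q_i$ for the quantities (1) of the leading step, and put
$$z_i=P_{\bar h_i}X_{i-1},\qquad p_i=\nabla f(z_i),\qquad s_i=\bar h_1+\dots+\bar h_i.$$
By (2), Lemma 1 applies to the tail with $z=z_i$, $G=\|\bar u_i\|$ and $a=2\psi\bar q_i$. (If $\bar u_i=0$, the tail is empty.) So each tail is finite, and every iterate $x$ produced by block $i$ satisfies the first of the following bounds:
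$$\|x-z_i\|\le4\psi\bar q_i,\quad\sum_{\rm tail}h_t\le2\psi\bar h_i,\quad\sum_{\rm tail}q_t^2\le20\psi^2\bar q_i^2,\quad\sum_{\rm tail}q_t\le8\psi\sqrt m\,\bar q_i\le\frac{\bar q_i}{100}. \tag{4}$$

**Lemma 2 (Descent).** *In an infinite safe run, $\sum_{i\le k}\bar h_i\|\bar u_i\|^2\le2s_k\|u_0\|^2$ for every $k$. If $H\le\kappa$, an iterate $x$ with clock $\tau$ satisfies*
$$\|x-x^*\|\le2\sqrt\kappa\,e^{-\tau/(8\kappa)}\|x_0-x^*\|.$$

**Lemma 3 (Passing to a finer scale).** *There is an absolute constant $C_0\ge1$ with the following property. Consider an infinite safe run with step sizes at most $\sigma$, and let $7\sigma\le T\le H$. Suppose $\|\nabla f(z)\|\le G$ and $a:=\|x_0-z\|\le TG$. Then some closed interval of length $\sigma$ in $[T,4T]$ has the property that every iterate $x$ with clock in it satisfies, for all $s>0$,*
$$\Gamma_s(x)^2\le\varrho_T(z)^2+C_0\Big(\frac{a^2}{T^2}+\delta^2G^2+\psi^2G^2\frac{\sigma T}{s^2}\Big).$$

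### A.3 Rounds

Fix absolute constants in the following order.

- Let $\nu=32^{-16}$.
- Let $M$ be a positive integer with $4C_0/M^2\le\nu/8$.
- Let $K\ge2^{32}$ be an integer with $40C_0M^2/K\le\nu/8$, and put $B=1/(20K)$.
- Let $\gamma\in(0,1/16]$ be so small that $K^{3\gamma}\le2$ and
$$4M(K^{3\gamma}-1)+4M\sum_{d\ge1}K^{-d}(K^{4\gamma d}-1)\le B/8. \tag{5}$$

Set $\varepsilon_\Delta=C_0(\delta^2/\psi^2+5M^2K^{-\Delta})$. For an execution of Round$(j)$ from $x_{\rm in}$ to $x_{\rm out}\ne x^*$, define its *drop* by
$$D=\lambda_{b_{j-1}}(x_{\rm in})-\lambda_{b_{j-1}}(x_{\rm out})+\nu .$$

**Lemma 4 (Cost of a round).** *There are absolute constants $m_0,c_0>0$ such that the following holds if $m\ge m_0$ and $\delta^2m\log m\le c_0$. For $0\le j\le J$, every execution of Round$(j)$ is a finite safe run of duration $\tau\in[Mb_j,5Mb_j]$. If it does not end at $x^*$, then $D\ge0$, and its number $N$ of steps satisfies*
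$$\tfrac12\psi^3K^{\gamma j}N\le\tau+Bb_jD^{1/16}. \tag{6}$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Take $m=c_1\Lambda(\kappa,\delta)$ with $c_1=\min\{1,c_0\}/2$. Then $e^m\le\sqrt\kappa$. If $m\ge1$ and $\delta>0$, then $\log m\le2\log(e+1/\delta)$, so $\delta^2m\log m\le c_0$.

**Case $m<m_0$.** Use steps of size $\cos\delta$. Smoothness gives $f(x_{t+1})\le f(x_t)-\frac12\cos^2\delta\,\|u_t\|^2$. Strong convexity then gives
$$\|x_t-x^*\|\le\sqrt\kappa\,e^{-t\cos^2\delta/(2\kappa)}R .$$
Since $\Lambda<m_0/c_1$, the theorem holds for a small absolute $c$.

**Case $m\ge m_0$.** Use the rule of Section 5.2 and put $S=\psi^3K^{\gamma J}$. We have $K^J\ge e^m/(MK)$, so we may take $m_0$ large enough that $e^{\gamma m/2}\le S\le e^m$.

Fix $t$ with $x_t\ne x^*$. Suppose that $k$ top-level rounds have been completed by step $t$, with total duration $\tau$ and endpoint $y$. Put $s=b_{J-1}$ and $A=\psi^2\max\{0,\lambda_s(x_0)-\lambda_s(y)\}$.

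The drops telescope, so
$$\sum D^{1/16}\le\sum(1+D)\le2k+A/\psi^2.$$
Also $kb_J\le\tau$ and $b_J\le\psi^2\kappa$. The unfinished round has at most $5MK^J\le5e^m$ steps. Summing (6) therefore gives
$$St\le5\kappa+4\tau+2\kappa A. \tag{7}$$

Lemma 2 gives $\|x_t-x^*\|\le2\sqrt\kappa\,e^{-\tau/(8\kappa)}R$. For a second bound, note that strong convexity gives $\|y-x^*\|\le(\kappa+s)\Gamma_s(y)\le2\kappa\Gamma_s(y)$, while $\Gamma_s(x_0)\le R$. If $A>0$, Lemma 2 applied from $y$ yields
$$\|x_t-x^*\|\le4\kappa^{3/2}e^{-A/2}R .$$
For $A=0$, this follows from the first bound.

By (7), $\max\{\tau/(8\kappa),A/2\}\ge(St/\kappa-5)/36$. Hence
$$\|x_t-x^*\|\le5\kappa^{3/2}e^{-St/(36\kappa)}R .$$
Since $S\ge e^{\gamma c_1\Lambda/2}$, the theorem follows. ∎

### B.2 Proof of Theorem 2

In this proof, subscripts on $x,u,g$ denote coordinates. We build a norm that no step can reduce by much.

Let $v_j=\frac s4(1+s^2/16)^{(j-1)/2}$ for $j\ge1$, so that
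$$1+\sum_{1\le i<j}v_i^2=(4v_j/s)^2.$$
Let $d$ be the least index with $2sv_d\ge1$. Then $v_d\le1/s$. The stated bound on $d$ follows from $\log(1+s^2/16)\ge s^2/17$. Define
$$\ell(x)=\frac{x_0^2}{2\kappa}+\frac12\sum_{i=1}^d4^{i-d}x_i^2,\qquad
\Psi(x)=\max_{1\le j\le d}\Big(\sum_{1\le i<j}v_i|x_i|+2v_j|x_j|\Big),$$
and let $\Phi(x)=|x_0|+\Psi(x)$.

Fix $x\ne0$ and put $u=\nabla\ell(x)$. Let $j$ attain the maximum in $\Psi(x)$. Put $a=(1,v_1,\dots,v_{j-1},2v_j,0,\dots,0)$ and $A_i=\sum_{k=i}^ja_k|x_k|$.

For $1\le i<j$, comparing the indices $i$ and $j$ in the maximum gives $v_i|x_i|\le A_{i+1}$. Thus $A_i\le2A_{i+1}$ and $v_i|x_i|\le2^{j-i-1}A_j$. Consequently
$$\Psi(x)\le2^jv_j|x_j|,\qquad\sum_{i=1}^ja_i|u_i|\le2v_j|u_j|\Big(1+\sum_{k\ge1}2^{k-1}4^{-k}\Big)=3v_j|u_j|.$$

**Case $|u_0|\le v_j|u_j|$.** Put $\tilde a_i=a_i\operatorname{sign}x_i$, with $\operatorname{sign}0=1$. Then
$$0\le\langle\tilde a,u\rangle\le4v_j|u_j|\le s\|\tilde a\|\|u\|.$$
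So the projection $g$ of $u$ onto $\tilde a^\perp$ is within angle $\delta$ of $u$. For every real $\eta$, we have $\Phi(x-\eta g)\ge\langle\tilde a,x-\eta g\rangle=\Phi(x)$.

**Case $|u_0|>v_j|u_j|$.** Now $\Psi(x)\le2^j4^{d-j}|x_0|/\kappa\le4^d\Phi(x)/(2\kappa)$. Obtain $g$ from $u$ by adding $s\|u\|\operatorname{sign}u_d$ to the last coordinate. Its angle with $u$ is at most $\delta$, and $\Psi(g)\ge2v_ds\|u\|\ge|g_0|$. Since $\Psi$ is a seminorm,
$$\Phi(x-\eta g)\ge|x_0|-|\eta||g_0|+|\eta|\Psi(g)-\Psi(x)\ge\Phi(x)-2\Psi(x). \tag{8}$$

In both cases, a step multiplies $\Phi$ by at least $1-4^d/\kappa$. Moreover $\Phi(x)\le\|a\|\|x\|\le5\|x\|/s^2$. Starting at $(1,0,\dots,0)$ proves the first claim.

For the second claim, let $\beta=\cot\delta\le1/\sqrt3$. Take $\ell(x)=(x_0^2/\kappa+x_1^2)/2$, $\Psi(x)=\beta|x_1|$ and $\Phi(x)=|x_0|+\Psi(x)$. By symmetry, assume $x_0,x_1\ge0$.

If the polar angle of $u$ is at least $\pi-2\delta$, choose $g=(-\beta,1)$. Its polar angle is $\pi-\delta$, so it is a valid estimate. It is orthogonal to $(1,\beta)$, so $\Phi$ cannot decrease.

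Otherwise choose $g=(\beta,1)$, which has polar angle $\delta$ and is again valid. Here $\Psi(g)=|g_0|$ and
$$\Psi(x)\le\beta\tan(\pi-2\delta)\,x_0/\kappa\le3\beta^2\Phi(x)/\kappa .$$
Apply (8), start at $(1,0)$, and use $\|x\|\ge s\,\Phi(x)$. ∎

### B.3 Proofs of Lemmas

**Proof of Lemma 1.** We use induction on $N$, the case $N=0$ being trivial. Cut the run into $n$ blocks. Each tail has fewer than $N$ steps, so (4) holds by induction. The first $N-1$ steps have duration at most $H$, also by induction. Thus $s_n\le2H$.

Put $\omega_i=\bar h_i\|p_i\|^2$ and $\xi_i=X_i-z_i$, with $z_0=x_0$, $\xi_0=0$ and $s_0=\omega_0=0$. By (2) and (4), $\|\xi_i\|\le5\psi\bar h_i\|p_i\|$. By maximality of the tails, $\|p_i\|\le5\|\bar u_{i-1}\|\le6\|p_{i-1}\|$ for $i\ge2$. Since $z_{i-1}-z_i=\bar h_ip_i-\xi_{i-1}$, convexity gives
$$f(z_i)+\omega_i\le f(z_{i-1})+\|p_i\|\|\xi_{i-1}\|\le f(z_{i-1})+\omega_{i-1}/4. \tag{9}$$
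This inequality uses only (2), (4) and the definition of blocks.

Let $r$ be the largest distance from $z$ to any of the points $x_t$ or $z_i$. Convexity also gives
$$\|z_i-z\|^2+2\bar h_i(f(z_i)-f(z))+\bar h_i\omega_i\le\|X_{i-1}-z\|^2\le\|z_{i-1}-z\|^2+2r\|\xi_{i-1}\|.$$
Add $2s_{i-1}$ times (9). With $U_i=\|z_i-z\|^2+2s_i(f(z_i)-f(z))$, we obtain
$$U_i+s_i\omega_i\le U_{i-1}+\tfrac12s_{i-1}\omega_{i-1}+2r\|\xi_{i-1}\|.$$
Write $W_k=\sum_{i\le k}s_i\omega_i$ and $\Pi=\sum_{i\le n}\bar h_i\|p_i\|$. Summation yields
$$U_k+W_k/2\le Q:=a^2+10\psi r\Pi .$$

Since $\|p_i\|\ge4G$, we have $W_k\ge8s_k^2G^2$. Since $f(z_k)-f(z)\ge-G\|z_k-z\|$, we have $U_k\ge\frac12\|z_k-z\|^2-2s_k^2G^2$. Therefore
$$\tfrac12\|z_k-z\|^2+\tfrac14W_k\le Q\qquad(k\le n).$$

By Cauchy–Schwarz,
$$\Pi^2\le W_n\sum_i\bar h_i/s_i\le W_n\big(1+\log(2H/\psi^3)\big)\le2mW_n .$$
Hence $5\psi\Pi\le0.01\sqrt{W_n}\le0.02\sqrt Q$. By (4), $r\le\sqrt{2Q}+5\psi\Pi\le1.5\sqrt Q$. It follows that $Q\le a^2+0.06Q$, so $r\le2a$ and $W_n\le4.3a^2$.

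Adding the tails by means of (4) gives the remaining bounds:
$$\sum h_t\le(1+2\psi)\frac{\sqrt{W_n/8}}{G}\le\frac aG,\quad
\sum q_t^2\le\frac{1+20\psi^2}{(1-\psi)^2}W_n\le5a^2,\quad
\sum q_t\le\frac{1.01\,\Pi}{1-\psi}\le4\sqrt m\,a.\qquad∎$$

**Proof of Lemma 2.** Inequalities (4) and (9) now hold for every safe run. Summing (9) gives
$$\tfrac34\sum_{i\le k}\omega_i\le f(x_0)-f(z_k)\le\|u_0\|\|x_0-z_k\|\le(1+5\psi)\|u_0\|\Big(s_k\sum_{i\le k}\omega_i\Big)^{1/2}.$$
Together with (2), this proves the first claim.

For the second, let $V_i=f(z_i)-f(x^*)+\omega_i/4$. By (9), $V_i+\frac34\omega_i\le V_{i-1}$. Strong convexity gives $f(z_i)-f(x^*)\le\kappa\|p_i\|^2/2$. Since $\bar h_i\le\kappa$, we get $(\bar h_i/\kappa)V_i\le\frac34\omega_i$. Hence
$$V_i\le\frac{V_{i-1}}{1+\bar h_i/\kappa},\qquad V_i\le\tfrac12e^{-s_i/(2\kappa)}\|x_0-x^*\|^2.$$
An iterate produced by block $i$ has clock at most $2s_i$. Its distance from $x^*$ is at most $\sqrt{2\kappa V_i}+5\psi\sqrt{\bar h_i\omega_i}\le2\sqrt{\kappa V_i}$. ∎

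**Proof of Lemma 3.** If $G=0$, the run stays at $x^*$, so assume $G>0$. By Lemma 1, the run reaches a point $X_0$ at clock at most $T$ with $\|\nabla f(X_0)\|\le5G$ and $\|X_0-z\|\le2a$. Cut the rest of the run into blocks.

Block $i$ has duration $\tau_i\in[\bar h_i,2\bar h_i]$ and total error $E_i=\sum_{t\in\text{block }i}e_t$. By (4), $\|E_i\|\le2\delta\bar q_i$. Put $\theta_i=\tau_1+\dots+\tau_i$. We consider only blocks with $\theta_i\le3T$. Lemma 2 gives
$$\sum\bar h_i\|\bar u_i\|^2\le150TG^2,\qquad\sum\|E_i\|^2/\tau_i\le600\delta^2TG^2. \tag{10}$$
Let $n_1$ be the first index with $\theta_{n_1}\ge T$, and $n_2$ the first with $\theta_{n_2}\ge\theta_{n_1}+T$. Then $\theta_{n_2}\le2T+4\sigma$.

*Step 1: a comparison sequence.* We run proximal steps from $z$, give them the same errors, and steer them toward the actual run. Set $y_0=z$ and
$$y_i=P_{\tau_i}(y_{i-1}-E_i+\zeta_i),\qquad r_i=\nabla f(y_i),\qquad Z_i=X_i-y_i .$$
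For $i\le n_1$, the vector $\zeta_i$ has the direction of $Z_{i-1}$ and length $\min\{\|Z_{i-1}\|,2a\tau_i/T\}$. For $i>n_1$, it is zero. By (10),
$$\mathcal E:=\sum\|E_i-\zeta_i\|^2/\tau_i\le C(\delta^2TG^2+a^2/T).$$

*Step 2: a small gradient.* Since $y_{i-1}-y_i=\tau_ir_i+E_i-\zeta_i$, convexity gives
$$2\big(f(y_{i-1})-f(y_i)\big)\ge\tau_i\|r_i\|^2+\frac{\|y_{i-1}-y_i\|^2-\|E_i-\zeta_i\|^2}{\tau_i}.$$
Sum over $k<i\le n$ and put $\theta=\theta_n-\theta_k$. Cauchy–Schwarz and the definition of $\varrho$ yield
$$\sum_{k<i\le n}\tau_i\|r_i\|^2\le\theta\,\varrho_\theta(y_k)^2+\mathcal E. \tag{11}$$
In particular, $\sum\tau_i\|r_i\|^2\le CTG^2$.

Let $i_1$ minimize $\|r_i\|$ over $1\le i\le n_1$. By (11), $\|r_{i_1}\|^2\le\varrho_T(z)^2+\mathcal E/T$. Applying (11) from $i_1$ to $n_2$ gives
$$\sum_{i_1<i\le n_2}\tau_i\big(\|r_i\|^2-\|r_{i_1}\|^2\big)\le\mathcal E .$$
The terms with $i\le n_1$ are nonnegative. So some $i_2\in(n_1,n_2]$ satisfies
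$$\|r_{i_2}\|^2\le\varrho_T(z)^2+2\mathcal E/T. \tag{12}$$

*Step 3: the two sequences become close.* We have $Z_i=Z_{i-1}-\zeta_i-v_i$, where $v_i=\sum_{t\in\text{block }i}h_t(u_t-r_i)$. We bound $\langle v_i,z_i-y_i\rangle$ from below.

For the leading step, add the inequalities $f(y_i)\ge f(X_{i-1})+\langle\bar u_i,y_i-X_{i-1}\rangle$ and $f(z_i)\ge f(y_i)+\langle r_i,z_i-y_i\rangle$. With (2), this gives
$$\bar h_i\langle\bar u_i-r_i,z_i-y_i\rangle\ge-\psi^2\bar q_i^2/2 .$$

For a tail step, monotonicity gives
$$\langle u_t-r_i,z_i-y_i\rangle\ge-\langle u_t,x_t-z_i\rangle-\|r_i\|\|x_t-z_i\|.$$
Expand $\|x_{t+1}-z_i\|^2$ using (1) and sum over the tail. By (2), (4) and $\delta\sqrt m\le1$,
$$2\sum_{\rm tail}h_t\langle u_t,x_t-z_i\rangle\le4\psi^2\bar q_i^2+4\sum_{\rm tail}q_t^2+8\delta\psi\bar q_i\sum_{\rm tail}q_t\le C\psi^2\bar q_i^2 .$$
Also $\sum_{\rm tail}h_t\|r_i\|\|x_t-z_i\|\le8\psi^2\bar h_i\bar q_i\|r_i\|$. Altogether,
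$$\langle v_i,z_i-y_i\rangle\ge-C\beta_i,\qquad\beta_i:=\psi^2\bar h_i^2\big(\|\bar u_i\|^2+\|r_i\|^2\big).$$

Since $2\langle v_i,X_i-z_i\rangle+\|v_i\|^2\ge-\|X_i-z_i\|^2\ge-16\beta_i$, it follows that
$$\|Z_{i-1}-\zeta_i\|^2=\|Z_i+v_i\|^2\ge\|Z_i\|^2-C\beta_i .$$
Induction and the choice of $\zeta_i$ give
$$\|Z_i\|\le2a\max\{0,1-\theta_i/T\}+\Big(C\sum_{k\le i}\beta_k\Big)^{1/2}.$$
By (10) and (11), $\sum\beta_k\le C\psi^2\sigma TG^2$. Hence $\|Z_i\|\le C\psi G\sqrt{\sigma T}$ for $i\ge n_1$.

*Step 4: the interval.* Let $\tau^*$ be the clock of $X_{i_2}$ in the original run. Then $[\tau^*,\tau^*+\sigma]\subset[T,4T]$. An iterate $x$ with clock in this interval is produced by a block $i\ge i_2$ with $\theta_i-\theta_{i_2}\le3\sigma$, so $\theta_i\le3T$.

Put $z'=P_{\tau_i}\cdots P_{\tau_{i_2+1}}y_{i_2}$. Proximal steps do not increase the gradient norm, so $\|\nabla f(z')\|\le\|r_{i_2}\|$. By nonexpansiveness, (4), (10) and Cauchy–Schwarz,
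$$\|x-z'\|\le8\psi\bar q_i+\|Z_i\|+\sum_{i_2<k\le i}\|E_k\|\le C\psi G\sqrt{\sigma T}.$$
Insert $z'$ in the definition of $\Gamma_s(x)$ and use (12). ∎

**Proof of Lemma 4.** For large $m_0$ and small $c_0$, the hypotheses imply $\delta\le\psi$. We use induction on $j$.

For $j\le2$, the duration is $\tau=\psi^3N=Mb_j$. Each step multiplies the gradient norm by at most $1+2\psi^3$. By (3), $\lambda_{b_{j-1}}$ increases by at most $4\psi MK^2+\psi^4K^2$, which is at most $\nu$ for large $m_0$. Thus $D\ge0$, and (6) follows from $K^{2\gamma}\le2$. Now let $j\ge3$.

*Step 1: termination.* Imagine a loop of Algorithm 1 continued forever with its test ignored. By induction, this gives an infinite safe run. If each inner round lasts at most $\sigma$, the interval in Lemma 3 contains the end of an inner round. It suffices to check the test there.

For a stage, take $T=Mb_i$, $\sigma=5Mb_{i-3\Delta}$, $s=b_{i-\Delta}$ and $G=\Gamma_{2b_i}(x')$. Let $z$ attain this minimum. Since $M^2\ge4C_0$, we have $\varrho_T(z)^2+C_0a^2/T^2\le G^2$. Lemma 3 gives $\Gamma_s(x)^2\le G^2(1+\psi^2\varepsilon_\Delta)$, which implies the test. So the stage lasts at most $4Mb_i$.

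For the recovery, take $T=Mb_j$, $\sigma=5Mb_{j-3}$, $s=b_{j-1}$ and $G=\|\nabla f(\hat x)\|$.

- If $\chi=1$, let $z=P_{b_j}\hat x$. Then $a\le2\psi b_jG$ by (2).
- If $\chi=0$, let $z=\hat x$. Then $a=0$ and $\varrho_T(z)^2\le\varrho_{b_j}(z)^2<(1-\psi^2)G^2$.

For small $c_0$, we have $C_0(4/M^2+\delta^2/\psi^2+5M^2/K)\le\nu/2$. Lemma 3 therefore gives
$$\Gamma_s(x)^2\le G^2\big(1+\psi^2(\chi-1+\nu/2)\big)$$
at a clock of at least $T$, which implies the test. So the recovery lasts between $Mb_j$ and $4Mb_j$. The whole round lasts at most $4Mb_j+b_j+8Mb_j/K\le5Mb_j$.

From now on suppose $x_{\rm out}\ne x^*$. Then no iterate of the round equals $x^*$, and all values of $\lambda$ below are finite.

*Step 2: the drop.* Each stage either doubles $j-i$ or multiplies $i$ by at most $4/5$. Since $j\le m$, there are $O(\log m)$ stages. A given value of $\Delta$ occurs at most once as $j-i$ and at most three times as $\lfloor i/3\rfloor$. Thus, for small $c_0$,
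$$\sum_{\rm stages}\varepsilon_\Delta\le C\delta^2m\log m+40C_0M^2/K\le\nu/4 .$$

Form a list of numbers as follows. Begin with $\lambda_{b_{j-1}}(x_{\rm in})$. For each stage, running from $x'$ to $x''$, append $\lambda_{b_i}(x')$, $\lambda_{2b_i}(x')$ and $\lambda_{b_{i-\Delta}}(x'')$. End with $\lambda_0(\hat x)$ and $\lambda_{b_{j-1}}(x_{\rm out})$.

The cool-down ends with $i\le2$. By (3), the increase on passing to $\lambda_0(\hat x)$ is at most $\psi^4K^4\le\nu/4$. So the increases along the list total at most $\nu$, and those up to $\lambda_0(\hat x)$ total at most $\nu/2$. This has two consequences.

- **(a)** $D\ge0$, and any entry exceeds any later entry by at most $D$.
- **(b)** If $\chi=0$, then $D\ge1$.

*Step 3: cost of the cool-down.* Charge $\frac12\psi^3K^{\gamma j}$ for each step. Consider a stage, and put $d=j-i\ge\Delta$. It has $n\le4K^{3\Delta}$ inner rounds, of level $j'=i-3\Delta\ge j-4d$.

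Their drops $D'$ are nonnegative and telescope at the scale $r=b_{j'-1}$. By (3), (a) and monotonicity of $\lambda_s$ in $s$,
$$\sum D'=n\nu+\lambda_r(x')-\lambda_r(x'')\le n+\tfrac43K^{6\Delta+2}D+D\le4K^{8d}(1+D).$$
Let $\tau_d\le4Mb_jK^{-d}$ be the duration of the stage. We have $nb_{j'}\le4b_jK^{-d}$. By induction, the stage is charged at most
$$K^{4\gamma d}\Big(\tau_d+8Bb_jK^{-d/2}(1+D)^{1/16}\Big).$$
The values of $d$ are distinct, and $K^{4\gamma d}\le K^{d/4}$. Since $8\sum_{d\ge1}K^{-d/4}\le1/8$, the cool-down is charged at most
$$\sum_dK^{4\gamma d}\tau_d+\tfrac18Bb_j\big(1+D^{1/16}\big). \tag{13}$$

*Step 4: cost of the recovery.* Let $\tau'\le4Mb_j$ be its duration. It has at most $4K^3$ inner rounds. At its starting point, (2) gives $\lambda_{b_{j-4}}\le\lambda_0(\hat x)+4K^8\chi$. At its endpoint, (a) gives $\lambda_{b_{j-4}}\ge\lambda_{b_{j-1}}\ge\lambda_0(\hat x)-D$. Hence
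$$\sum D'\le4K^3\nu+D+4K^8\chi .$$
By Hölder's inequality, $\sum(D')^{1/16}\le4K^3(\nu+D/K^3+K^5\chi)^{1/16}$. By induction and the choices of $\nu$, $K$ and $\gamma$, the recovery is charged at most
$$K^{3\gamma}\tau'+Bb_j\big(\tfrac14+\tfrac18D^{1/16}+8K\chi\big). \tag{14}$$

*Step 5: the total.* If the long step is taken, it adds $b_j$ to the duration and is charged at most $b_j/2$. Combine this with (13) and (14), and use (5) and $8KB=2/5$:
$$\tfrac12\psi^3K^{\gamma j}N\le\tau+b_j\Big(\frac B2+\frac B4D^{1/16}-\frac\chi{10}\Big).$$
If $\chi=1$, then (6) follows from $B/2\le1/10$. If $\chi=0$, it follows from $D\ge1$, which is (b). ∎
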